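# ON YUAN'S LEMMA FOR COVERINGS WITH BOUNDED OVERLAP

Claude

*Autonomous unpublished manuscript*

Yuan's lemma concerns two closed sets that cover $\mathbb R^n$, each carrying a quadratic form that is nonnegative on it. We allow any finite number of sets and assume that no unit vector lies in more than $p$ of them, where $n\ge p\ge2$. Some convex combination of the forms then has at most $p-1$ negative eigenvalues. The bound improves to $p-2$ exactly when $p$ is even and $n>p$. For centrally symmetric sets it improves to $p-2$ exactly when $n\ge p+\rho(p-1)$, where $\rho$ is the Radon–Hurwitz function. Examples show that these bounds are best possible for all $n\ge p\ge 2$. We apply the method to optimization problems whose Lagrange multipliers are not unique.

*Key words:* Yuan's lemma, quadratic forms, negative eigenvalues, Lagrange multipliers, Radon–Hurwitz numbers.

## 1. Introduction

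We consider symmetric matrices $C_1,\dots,C_m\in\mathbb R^{n\times n}$ and closed subsets $X_1,\dots,X_m$ of the unit sphere $S^{n-1}$ such that

$$X_1\cup\dots\cup X_m=S^{n-1},\tag{1.1}$$

$$x^TC_ix\ge0,\qquad x\in X_i,\quad i=1,\dots,m.\tag{1.2}$$

For $m=2$, Yuan (1990, Lemma 2.3) proved that some convex combination of the matrices is positive semidefinite. He needed this for a trust region subproblem with two quadratic constraints, at a solution whose multipliers are not unique. In that application $X_i$ consists of the directions in which the $i$th constraint is binding.

Later work usually discards the sets and assumes only that $\max_i x^TC_ix\ge0$. Chen and Yuan (1999) showed that three such matrices have a convex combination with at most one negative eigenvalue. The bound $m-2$ for $m$ matrices can be deduced from the theory of Agrachev and Lerario (2012). A semidefinite combination exists under additional algebraic assumptions, for instance when the matrices span a space of dimension at most two (Haeser, 2017). For three matrices, see also Song and Xia (2021) and Ai, Liang and Yuan (2023).

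We keep the sets and ask whether their number matters at all, or only the number that meet at a point. We say that (1.1)–(1.2) has *overlap at most $p$* if no point belongs to more than $p$ of the sets. We call it *symmetric* if $X_i=-X_i$ for all $i$. Yuan's proof begins by making the two sets symmetric. With many sets this step can increase the overlap, so the two cases must be distinguished.

Let $\operatorname{ind}C$ be the number of negative eigenvalues of $C$. We seek the least number $\nu$, independent of $m$, such that every system with overlap at most $p$ has a convex combination $C$ with $\operatorname{ind}C\le\nu$.

If $p=1$ and $n\ge2$, one of the sets is the whole sphere, so $\nu=0$. If $n<p$, the obvious bound $n-1$ is attained by the examples below with overlap at most $n$. We therefore assume that

$$n\ge p\ge2.\tag{1.3}$$

If $k$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon–Hurwitz number is $\rho(k)=8a+2^b$. The answer is as follows.

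| Systems | $\nu=p-2$ | $\nu=p-1$ |
|---|---|---|
| arbitrary | $p$ even and $n>p$ | $p$ odd or $n=p$ |
| symmetric | $n\ge p+\rho(p-1)$ | $n<p+\rho(p-1)$ |

In particular, for $n\ge3$ Yuan's conclusion holds for any finite number of sets, provided that no three meet. If no four meet, the bound of Chen and Yuan holds for symmetric sets when $n\ge5$, but without symmetry it can fail in every dimension $n\ge3$.

The idea of studying eigenspaces cohomologically over the set of combinations comes from Agrachev's theory, where Hopf maps also serve as examples (see Agrachev and Lerario, 2012). The function $\rho$ occurs in other problems on families of matrices (Adams, Lax and Phillips, 1965; Friedland, Robbin and Sylvester, 1984).

Section 2 contains the upper bounds, the examples and the application to Lagrange multipliers. Section 3 comments on the results and on what remains open.

## 2. Properties of the convex combinations

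We begin with the upper bounds. They use only matrices whose sets have a common point.

**Theorem 2.1.** *Let (1.1)–(1.3) hold with overlap at most $p$. Then there are numbers $t_i\ge0$ with sum one such that the sets $X_i$ with $t_i>0$ have a common point and*

$$\operatorname{ind}\sum_i t_iC_i\le p-1.\tag{2.1}$$

*The right-hand side can be replaced by $p-2$ in each of the following cases:*

(a) *$p$ is even and $n>p$;*

(b) *the system is symmetric and $n\ge p+\rho(p-1)$.*

We use the triangulation and dimension theory of semialgebraic sets (Bochnak, Coste and Roy, 1998). We also use the homotopy extension property, the Leray–Hirsch theorem, and Hopf's theorem that maps from a $k$-dimensional complex to $S^k$ are classified up to homotopy by its $k$th integral cohomology group (see Hatcher, 2002). The one deep result required is the following, in which $\mathbb{RP}^j$ denotes real projective space.

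**Adams' theorem** (Adams, 1962, Theorem 1.2). *No continuous map $\mathbb{RP}^{k+\rho(k)}/\mathbb{RP}^{k-1}\to S^k$ has degree one on the sphere $\mathbb{RP}^k/\mathbb{RP}^{k-1}$.*

Theorem 2.1 will follow from a statement in which the covering is replaced by a map.

**Lemma 2.2.** *Let $n>k\ge1$, let $P\subset\mathbb R^m$ be a compact polyhedron of dimension at most $k$, not necessarily convex, and let $C(t)$ be a symmetric $n\times n$ matrix that depends affinely on $t$. Assume that for every $\varepsilon>0$ there is a continuous map $\varphi:S^{n-1}\to P$ such that*

$$x^TC(\varphi(x))x>-\varepsilon,\qquad x\in S^{n-1}.\tag{2.2}$$

*Then $\operatorname{ind}C(t)\le k$ for some $t\in P$. The bound improves to $k-1$ if*

(a) *$k$ is odd and $n\ge k+2$, or*

(b) *the maps $\varphi$ can be chosen even and $n>k+\rho(k)$.*

**Proof.** Let $\nu=\min_{t\in P}\operatorname{ind}C(t)$ and suppose that $\nu\ge k$. We show that $\nu=k$ and that neither (a) nor (b) holds.

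The $\nu$th smallest eigenvalue of $C(t)$ is continuous and negative on $P$. Hence there is an $\varepsilon>0$ such that $D(t)=C(t)+\varepsilon I$ has at least $\nu$ negative eigenvalues for all $t\in P$. We take $\varphi$ as in (2.2) for this $\varepsilon$.

Write $D=D_+-D_-$, where $D_+$ and $D_-$ are positive semidefinite and $D_+D_-=0$. Both parts are continuous semialgebraic functions of $t$. The space $E(t)=\ker D_-(t)$ contains the range of $D_+(t)$, and

$$\dim E(t)=n-\operatorname{ind}D(t)\le s,\qquad\text{where } s=n-k.\tag{2.3}$$

Define the compact semialgebraic set

$$Y=\{(t,y)\mid t\in P,\ y\in E(t),\ \|y\|_2=1\},\tag{2.4}$$

with projections $\pi(t,y)=t$ and $\theta(t,y)=y$. By (2.2), $x^TD_+(\varphi(x))x>0$ on $S^{n-1}$. Thus

$$j(x)=\left(\varphi(x),\ \frac{D_+(\varphi(x))x}{\|D_+(\varphi(x))x\|_2}\right)\tag{2.5}$$

is a continuous map from $S^{n-1}$ to $Y$, and $x^T\theta(j(x))>0$. Normalizing the segment from $x$ to $\theta(j(x))$ gives a homotopy, so

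$$\theta\circ j\simeq\mathrm{id},\qquad \pi\circ j=\varphi.\tag{2.6}$$

Consequently $\theta^*\sigma\ne0$, where $\sigma$ generates $H^{n-1}(S^{n-1};\mathbb Q)$.

Let $Z=\{t\in P\mid\operatorname{ind}D(t)=k\}$ and $Y_Z=\pi^{-1}(Z)$. The set $Z$ is semialgebraic. It is closed because the index is lower semicontinuous and is at least $k$ on $P$. Outside $Z$, the fibres of $\pi$ are empty or have dimension at most $s-2$. Therefore

$$\dim(Y\setminus Y_Z)\le k+s-2=n-2.\tag{2.7}$$

Triangulating the pair $(Y,Y_Z)$, we obtain $H^{n-1}(Y,Y_Z;\mathbb Q)=0$. Restriction from $Y$ to $Y_Z$ is thus injective in degree $n-1$, and

$$\beta=(\theta^*\sigma)|_{Y_Z}\ne0.\tag{2.8}$$

In particular $Z$ is not empty, which proves that $\nu=k$. Since $D_-$ has constant rank on $Z$, the spaces $E(t)$ form a vector bundle of rank $s$ over $Z$, and $Y_Z$ is its sphere bundle.

Suppose that (a) holds, so that $s\ge2$. Triangulate $Z$, and let $Y'$ be the part of $Y_Z$ over the $(k-1)$-skeleton. As $\dim Y'\le n-2$, the map

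$$H^{n-1}(Y_Z,Y';\mathbb Q)\to H^{n-1}(Y_Z;\mathbb Q)\tag{2.9}$$

is onto. The bundle is trivial over each simplex, so the group on the left is the direct sum of the groups $H^{n-1}((\Delta,\partial\Delta)\times S^{s-1};\mathbb Q)\cong\mathbb Q$ over the $k$-simplices $\Delta$ of $Z$.

The involution $\tau(t,y)=(t,-y)$ acts on each summand by $(-1)^s$, the degree of the antipodal map of $S^{s-1}$. Hence $\tau^*\beta=(-1)^s\beta$. On the other hand, $\theta\circ\tau=-\theta$ gives $\tau^*\beta=(-1)^n\beta$. Because $n-s=k$ is odd, we get $\beta=0$, contrary to (2.8).

Finally suppose that (b) holds, and choose $\varphi$ even. If $k$ were odd, then $\rho(k)=1$ and (a) would hold. So $k$ is even. We pass to the quotients $\bar Y=Y/\tau$ and $\bar Y_Z=Y_Z/\tau$, which are semialgebraic through the embedding $(t,\pm y)\mapsto(t,yy^T)$. The maps and the homotopy in (2.6) descend to $\bar Y$ and $\mathbb{RP}^{n-1}$, and we keep their names. From now on cohomology has coefficients in $\mathbb Z_2$ unless stated otherwise.

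Let $a$ generate $H^1(\mathbb{RP}^{n-1})$ and put $\alpha=\theta^*a$. Each fibre of $\bar Y_Z\to Z$ is a projective subspace of dimension $s-1$, whose cohomology has the basis $1,\alpha,\dots,\alpha^{s-1}$. Since $\dim Z\le k$, the Leray–Hirsch theorem gives

$$H^{n-1}(\bar Y_Z)=\alpha^{s-1}\,\pi^*H^k(Z).\tag{2.10}$$

The restriction $H^k(P)\to H^k(Z)$ is onto because $\dim P\le k$. The restriction $H^{n-1}(\bar Y)\to H^{n-1}(\bar Y_Z)$ is injective by the dimension count (2.7). Therefore some $\omega\in H^k(P)$ satisfies $\alpha^{n-1}=\alpha^{s-1}\pi^*\omega$ on all of $\bar Y$. Applying $j^*$ and using (2.6), we find $a^{s-1}\varphi^*\omega=a^{n-1}\ne0$. Thus

$$\varphi^*\omega=a^k.\tag{2.11}$$

Represent $\omega$ by a simplicial cochain. Define $f:P\to S^k$ by mapping each $k$-simplex in its support, modulo its boundary, homeomorphically onto $S^k$, and sending the rest of $P$ to the base point. Then $f$ pulls the generator of $H^k(S^k)$ back to $\omega$, and $f\circ\varphi$ pulls it back to $a^k$.

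Since $k$ is even, $H^k(\mathbb{RP}^k;\mathbb Z)=\mathbb Z_2$. By Hopf's theorem there is only one nontrivial homotopy class of maps $\mathbb{RP}^k\to S^k$. It contains both the restriction of $f\circ\varphi$ and the quotient map $\mathbb{RP}^k\to\mathbb{RP}^k/\mathbb{RP}^{k-1}$. By homotopy extension, this quotient map extends to $\mathbb{RP}^{n-1}$. As $n-1\ge k+\rho(k)$, this contradicts Adams' theorem. □

**Proof of Theorem 2.1.** We use the classical map from a covering to its nerve. Discard any empty sets. Put $k=p-1$, $C(t)=\sum t_iC_i$ and

$$P=\Big\{t\ge0\ \Big|\ \sum_i t_i=1,\ \bigcap_{t_i>0}X_i\ne\emptyset\Big\}.\tag{2.12}$$

This is a union of simplices of dimension at most $k$.

Let $\varepsilon>0$. By compactness, for small $\delta>0$ the open $\delta$-neighbourhoods $U_i$ of the sets $X_i$ in $S^{n-1}$ have two properties. First, $x^TC_ix>-\varepsilon$ on $U_i$. Second, a subfamily of the $U_i$ has a common point only if the corresponding $X_i$ do.

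Let $\varphi(x)$ be the vector with components $\max\{0,\delta-\operatorname{dist}(x,X_i)\}$, scaled to have sum one. Then $\varphi$ maps $S^{n-1}$ continuously into $P$ and satisfies (2.2). It is even if the system is symmetric. The theorem now follows from Lemma 2.2. □

Theorem 2.1 contains the earlier bounds in terms of $m$. Given $m\ge2$ forms with a nonnegative maximum, we add zero rows and columns to make $n$ large, take $X_i=\{x\in S^{n-1}\mid x^TC_ix\ge0\}$, and apply (b) with $p=m$.

We turn to lower bounds. In the first examples, $X_i$ can be taken to be the set where the $i$th form is largest.

**Lemma 2.3.** *Let $n>k\ge1$. There are finitely many quadratic forms on $\mathbb R^n$ whose maximum at each unit vector is positive and is attained by at most $k+1$ of them, and all of whose convex combinations have at least $k-1$ negative eigenvalues. If $s=n-k$ belongs to $\{1,2,4\}$ and divides $k$, then $k-1$ can be replaced by $k$.*

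**Proof.** We start with the second assertion, and allow also $k=0$, $s=1$. Identify $\mathbb R^n$ with $\mathbb K^{n/s}$, where $\mathbb K$ is the real, complex or quaternion algebra of dimension $s$. Choose orthogonal projections $\Pi_i$ onto finitely many $\mathbb K$-lines so that $\max_i\|\Pi_iu\|_2^2\ge\frac34\|u\|_2^2$ for all $u$. The forms

$$w_i\|\Pi_iu\|_2^2-\|u\|_2^2,\qquad \tfrac43<w_i<\tfrac32,\tag{2.13}$$

have a positive maximum at each $u\ne0$.

If $k+2$ indices $i_0,\dots,i_{k+1}$ attain this maximum, then

$$w_{i_l}/w_{i_0}=\|\Pi_{i_0}u\|_2^2\,/\,\|\Pi_{i_l}u\|_2^2,\qquad l=1,\dots,k+1.$$

The right-hand sides define a smooth map into $\mathbb R^{k+1}$ from an open subset of the $k$-dimensional manifold of $\mathbb K$-lines. Its image has measure zero, so almost every choice of the weights excludes all such ties.

A convex combination of the forms (2.13) has a matrix $W-I$, where $W$ is positive semidefinite and $\mathbb K$-linear, with real trace less than $2s$. The multiplicities of its eigenvalues are divisible by $s$, so at most $s$ eigenvalues are greater than or equal to one. Hence $\operatorname{ind}(W-I)\ge n-s=k$.

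For the first assertion write $x=(u,y)\in\mathbb R^k\times\mathbb R^{n-k}$. Take the forms (2.13) on $\mathbb R^k$ with $s=1$, and add the form $\|y\|_2^2-\|u\|_2^2$. If $u\ne0$, the maximum is positive and at most $k+1$ forms attain it. If $u=0$ and $y\ne0$, only the added form is positive. On the subspace $y=0$, a convex combination again has a matrix $W-I$ with $W$ positive semidefinite and $\operatorname{tr}W<2$. It therefore has at least $k-1$ negative eigenvalues. □

The remaining cases need a different construction. We extend a fine covering of a low-dimensional sphere to $S^{n-1}$ while keeping the overlap at most $p$.

**Theorem 2.4.** *Let $n\ge p\ge2$.*

(i) *There is a symmetric system (1.1)–(1.2) with overlap at most $p$ for which every convex combination of the matrices has at least $p-2$ negative eigenvalues.*

(ii) *If $n<p+\rho(p-1)$, then $p-2$ can be replaced by $p-1$ in* (i).

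(iii) *If $p$ is odd, there is a system with overlap at most $p$, not necessarily symmetric, for which every convex combination has at least $p-1$ negative eigenvalues.*

**Proof.** Put $k=p-1$. For (i), take the forms of Lemma 2.3 and let $X_i$ be the set where the $i$th form attains the maximum.

For (ii) and (iii), write $x=(w,z)\in\mathbb R^k\times\mathbb R^s$, where $s=n-k$. Put $u=(w,z_1)$ and $y=(z_2,\dots,z_s)$, and let $\Sigma$ be the $k$-sphere $\{x\in S^{n-1}\mid y=0\}$. Define

$$h_0:\Sigma\to S^k,\qquad h_0(w,z_1)=(2z_1w,\ z_1^2-\|w\|_2^2).\tag{2.14}$$

We first extend $h_0$ to a continuous map $h:S^{n-1}\to S^k$. In case (ii) we have $s\le\rho(k)$. The Hurwitz–Radon theorem (see Shapiro, 2000) then provides $k\times k$ matrices $J_1=I,J_2,\dots,J_s$ such that $\|\sum z_iJ_iw\|_2=\|z\|_2\|w\|_2$ for all $z$ and $w$. The associated Hopf map

$$h(w,z)=\Big(2\sum_i z_iJ_iw,\ \|z\|_2^2-\|w\|_2^2\Big)\tag{2.15}$$

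is an even extension of $h_0$. In case (iii), $k$ is even, so the antipodal map of $\Sigma$ has degree $-1$. Since $h_0$ is even, its degree is zero. It is therefore homotopic to a constant, and so it extends to $S^{n-1}$.

Next let $Q$ be the $k$-dimensional polyhedron obtained from $\mathbb{RP}^k=\Sigma/\{\pm1\}$ by attaching a cone over the subspace $\mathbb{RP}^{k-1}=\{z_1=0\}$. Let $\iota:\Sigma\to\mathbb{RP}^k\subset Q$ be the natural map. For a unit vector $v\in\mathbb R^k$, the map $h_0$ sends $(v\sin\gamma,\cos\gamma)$ to $(v\sin2\gamma,\cos2\gamma)$. Hence it identifies $\mathbb{RP}^k/\mathbb{RP}^{k-1}$ with $S^k$, and

$$h_0=\kappa\circ\iota,\tag{2.16}$$

where $\kappa:Q\to S^k$ collapses the cone. The cone is a contractible subcomplex, so $\kappa$ has a homotopy inverse $\kappa'$. The restriction of $\kappa'\circ h$ to $\Sigma$ is homotopic to $\iota$. By homotopy extension, $\iota$ extends to a continuous map

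$$\varphi:S^{n-1}\to Q.\tag{2.17}$$

In case (ii) we apply this argument to the pair $(\mathbb{RP}^{n-1},\mathbb{RP}^k)$, and obtain an even $\varphi$.

Cover $Q$ by the closed barycentric stars $Q_i$ of the vertices of a fine triangulation. No point lies in more than $k+1$ of them. The sets $X_i=\varphi^{-1}(Q_i)$ therefore satisfy (1.1) with overlap at most $p$, and they are symmetric in case (ii). Because $\varphi=\iota$ on $\Sigma$, a sufficiently fine triangulation admits unit vectors $e_i\in\mathbb R^{k+1}$ with $(e_i^Tu)^2\ge\frac34$ on $X_i\cap\Sigma$. Define

$$x^TC_ix=\tfrac32(e_i^Tu)^2-\|u\|_2^2+K\|y\|_2^2.\tag{2.18}$$

The subset of $X_i$ on which $\frac32(e_i^Tu)^2\le\|u\|_2^2$ is compact and does not meet $\Sigma$. Thus $\|y\|_2$ is bounded away from zero on it, and (1.2) holds for large $K$.

On the subspace $y=0$, which has dimension $p$, every convex combination of the forms (2.18) has a matrix $W-I$ with $W$ positive semidefinite and $\operatorname{tr}W=\frac32$. It has at least $p-1$ negative eigenvalues. □

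Theorems 2.1 and 2.4 establish the table in Section 1. We now return to the purpose for which Yuan introduced his lemma. Let $x^*$ be a local solution of

$$\min_{x\in\mathbb R^n}F(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,m,\tag{2.19}$$

where the functions are twice continuously differentiable. Assume the Mangasarian–Fromovitz condition, that some vector $v$ satisfies $v^T\nabla c_i(x^*)<0$ for all active constraints. Then the set $\Omega$ of Lagrange multipliers is a nonempty polytope. With $H(\lambda)$ denoting the Hessian of the Lagrangian at $x^*$, we have

$$\max_{\lambda\in\Omega}u^TH(\lambda)u\ge0\tag{2.20}$$

for every $u$ orthogonal to the active constraint gradients (see Bonnans and Shapiro, 2000). Let $\Omega(u)$ be the face of $\Omega$ on which the maximum is attained. The next result restricts only these faces, and places no restriction on $m$ or on $\dim\Omega$.

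**Theorem 2.5.** *Under the above assumptions, define a subspace $T$ in either of the following ways.*

(a) *$T$ is the orthogonal complement of the active constraint gradients.*

(b) *$T=\mathbb R^n$, provided that $x^*$ is a global solution, $F$ is quadratic, the $c_i$ are convex quadratics of which at least one is strictly convex, and all constraints are active at $x^*$ with parallel gradients.*

*Let $k\ge1$. If $\dim\Omega(u)\le k$ for all nonzero $u\in T$, and $\dim T>k+\rho(k)$, then for some $\lambda\in\Omega$ the restriction of $H(\lambda)$ to $T$ has at most $k-1$ negative eigenvalues.*

**Proof.** We first verify (2.20) for all $u$ in case (b). After scaling the constraints by positive numbers, we may assume that $\nabla c_i(x^*)=b\ne0$ for all $i$. Then $\nabla F(x^*)=-\psi b$ with $\psi\ge0$, and $\Omega=\{\lambda\ge0\mid\sum\lambda_i=\psi\}$. For $b^Tu\ne0$ put

$$\gamma=\max_iu^T\nabla^2c_i\,u>0,\qquad \zeta=-2b^Tu/\gamma.$$

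The point $x^*+\zeta u$ is feasible, so

$$0\le F(x^*+\zeta u)-F(x^*)=\tfrac12\zeta^2\big(u^T\nabla^2F\,u+\psi\gamma\big)=\tfrac12\zeta^2\max_{\lambda\in\Omega}u^TH(\lambda)u.$$

By continuity, (2.20) holds for all $u$.

In both cases let $P$ be the union of the faces of $\Omega$ of dimension at most $k$. For $\eta>0$ and a unit vector $u\in T$, let $\varphi_\eta(u)$ be the unique maximizer of

$$u^TH(\lambda)u-\eta\|\lambda\|_2^2,\qquad\lambda\in\Omega.\tag{2.21}$$

The map $\varphi_\eta$ is continuous and even. By (2.20),

$$u^TH(\varphi_\eta(u))u\ge-\eta\max_{\lambda\in\Omega}\|\lambda\|_2^2.$$

We claim that $\varphi_\eta$ takes its values in $P$ for all small $\eta$. Otherwise there are sequences $\eta_l\to0$ and $u_l\to u$, and a face $G$ of dimension greater than $k$, such that every $\lambda^{(l)}=\varphi_{\eta_l}(u_l)$ lies in the relative interior of $G$. By optimality in (2.21), the affine function $u_l^TH(\lambda)u_l-2\eta_l\lambda^T\lambda^{(l)}$ attains its maximum over $\Omega$ at $\lambda^{(l)}$, and hence on all of $G$. In the limit we get $G\subseteq\Omega(u)$, contrary to the assumption.

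The result now follows from Lemma 2.2(b), applied in $T$. □

For $k=1$, Theorem 2.5 gives a Hessian that is positive semidefinite on $T$ whenever $\dim T\ge3$ and each $\Omega(u)$ is a point or a segment. For comparison, Baccari and Trad (2005) assume that $\Omega$ itself is a segment, and Haeser (2017) that the Hessians span a space of dimension at most two. Case (b) extends the degenerate case of the trust region subproblem, which for two constraints was treated by Yuan (1990, Theorem 2.4) and settled by Bomze and Overton (2015).

To test the theorem, minimize $z$ subject to $x^TC_ix\le z$, using the forms of Lemma 2.3. At the origin $\Omega$ is the unit simplex, $T=\{z=0\}$ and $\dim\Omega(u)\le k$. Thus the bound $k-1$ in case (a) cannot be lowered for any admissible value of $\dim T$. If $8$ does not divide $k$, then $\rho(k)\in\{1,2,4\}$ divides $k$, and the same lemma shows that the conclusion can fail when $\dim T=k+\rho(k)$. For $k=1$ this is a known type of counterexample (Anitescu, 2000).

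## 3. Discussion

The sphere $S^{k-1}$ carries at most $\rho(k)-1$ pointwise linearly independent continuous tangent vector fields, and this number is attained (Adams, 1962). Our result for symmetric systems can therefore be restated. For $n\ge p\ge2$, a symmetric system with overlap at most $p$ can force $p-1$ negative eigenvalues if and only if $S^{p-2}$ carries $n-p$ such fields. The symmetry assumption, which costs nothing in Yuan's lemma, changes the answer for every odd $p$ once $n\ge p+\rho(p-1)$.

Two points are left open. First, we have not estimated how many sets the examples of Theorem 2.4 require. Second, the sets in parts (ii) and (iii) of that theorem need not be the regions where the individual forms are largest. For this reason we have shown that the threshold on $\dim T$ in Theorem 2.5(a) is best possible only when $8$ does not divide $k$.
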